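# How much contraction can minimum mean cycle-canceling afford?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The minimum mean cycle-canceling algorithm solves minimum cost flow problems on $n$ nodes and $m$ arcs in strongly polynomial time. Gauthier, Desrosiers and Lübbecke reduce its pricing problem by contracting free arcs, that is, arcs strictly between their bounds. They conjecture that strong polynomiality is lost unless the contracted network is expanded again. We prove a strong form of this conjecture and determine how much contraction is safe, and how often.

Contracting at most one free arc per iteration is always strongly polynomial. In contrast, there is an absolute constant $h_0$ such that every scheme that always contracts at least $h_0$ free arcs, or all of them if there are fewer, takes $2^{\Omega(m)}$ iterations in the worst case. So does every scheme that always contracts a fixed positive fraction of them.

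If full contraction is renewed every $T$ iterations and only the arcs that reach a bound are expanded in between, the critical period on networks with $m=O(n)$ is $n^2$ up to logarithmic factors.

Finally, let each residual arc be weighted by a bounded function of the fraction of its range already traveled, positive at zero and right-continuous elsewhere. The resulting algorithm is strongly polynomial if this function is non-decreasing and exponential in the worst case otherwise. All these lower bounds come from one family of degenerate networks.

**Keywords:** Network flow problem, contracted network, minimum ratio cycle, degeneracy, exponential lower bound, strongly polynomial algorithm

## 1 Introduction

The minimum mean cycle-canceling algorithm (MMCC) of Goldberg and Tarjan (1989) takes $\Theta(m^2n)$ iterations in the worst case (Radzik and Goldberg 1994), each with an expensive pricing problem. The network simplex algorithm with Dantzig's rule prices cheaply but can take exponentially many pivots (Zadeh 1973). Polynomial pivot rules exist, but they use other pricing criteria (Orlin 1997).

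Gauthier et al. (2017) connect the two algorithms by searching for a minimum mean cycle after contracting a forest of arcs. If these arcs are free, every step is strictly positive. Contracting all free arcs gives the network form of the improved primal simplex (Elhallaoui et al. 2011, Gauthier et al. 2018). Their Contraction-Expansion algorithm (CE) undoes the contraction, completely if need be, and waits for measurable progress before contracting again. At the end of their Section 4.2, they conjecture that such an adaptation is necessary.

The weakest reading of this conjecture follows from known examples. On non-degenerate solutions, full contraction is Dantzig's rule, and Disser and Skutella (2018) give a non-degenerate exponential run of that rule. That run contracts a whole spanning tree, however. It says nothing about the degenerate problems for which contraction was designed, nor about the schemes lying between the two extremes.

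This paper addresses these schemes.

* **Amount of contraction.** Every scheme that always contracts a fraction $\delta$ of the free arcs takes $2^{\Omega(\delta^2m)}$ iterations in the worst case, however it selects them (Theorem 1). Full contraction is exponential even on a run whose solutions have $O(1)$ free arcs. A single contracted arc is always safe (Theorem 3).
* **Frequency of contraction.** Suppose full contraction is renewed every $T$ iterations, and arcs are expanded only when they reach a bound. This takes $2^{\Omega(\sqrt{mn/T})}$ iterations on some sparse networks, and is strongly polynomial when $T\ge 10m\lceil n\ln n\rceil$ (Theorem 2).
* **Cause.** Contraction makes an arc lighter in the pricing problem once flow starts to move on it. Among bounded weights that depend on the relative position of the flow, and under mild regularity assumptions, any such decrease leads to exponential behavior (Theorem 4).

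The paper is organized as follows. Section 2 expresses contraction through weights and collects two tools. Section 3 constructs the networks and solves their pricing problems. Section 4 treats expansion schemes and Section 5 other weights. Section 6 lists what remains open.

## 2 Network problem

Consider a minimum cost flow problem on a loopless network with $n\ge2$ nodes, $m$ arcs and finite bounds $\ell_{ij}<u_{ij}$. Our terminology follows Ahuja et al. (1993). An arc is *free* if $\ell_{ij}<x_{ij}<u_{ij}$. The set of free arcs of the solution $\mathbf x^k$ at iteration $k$ is $F^k$, and $\mathbf x^k$ is *basic* if $F^k$ is a forest.

### 2.1 Weighted pricing problem

A residual arc $e=(i,j)$ has cost $d_e$ and, given potentials $\boldsymbol\pi$, reduced cost $\bar d_e=d_e-\pi_i+\pi_j$. A *cycle* is an elementary directed cycle of the residual network, other than one formed by the two copies of a single arc.

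At iteration $k$, every residual arc receives a weight $\omega_e\ge0$. The algorithm selects a negative cycle $W$ maximizing the *ratio* $-d(W)/\omega(W)$, which is $+\infty$ if $\omega(W)=0$. It then cancels $W$ with the largest feasible step. Our theorems hold for every tie-breaking rule.

Let $\lambda^k$ be the maximum ratio. When it is finite, the absence of negative cycles for the lengths $d_e+\lambda^k\omega_e$ yields potentials such that

$$\bar d_e\ge-\lambda^k\omega_e\quad\text{for all residual arcs, with equality on }W.\tag{1}$$

Unit weights give MMCC. The maximum ratio for unit weights is the *optimality parameter* $\varepsilon(\mathbf x)$. If all weights are at most $M$ and every cycle weighs at least 1, then

$$\varepsilon(\mathbf x^k)/M\le\lambda^k\le n\,\varepsilon(\mathbf x^k).\tag{2}$$

### 2.2 Contracted network

A *scheme* chooses a forest $P^k\subseteq F^k$ of *hidden* arcs at each iteration. It may use any information and any amount of computation.

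The contraction algorithm contracts the trees of $P^k$, finds a minimum mean cycle with respect to reduced costs that vanish on $P^k$, and extends it through the trees. The extended cycle has the same total cost (Gauthier et al. 2017, Propositions 3 and 4). Conversely, every residual cycle contracts to a closed walk, which splits into contracted cycles. The canceled cycle therefore maximizes the ratio for the following weights: 0 on both copies of each hidden arc and 1 elsewhere. We work with this description.

### 2.3 Optimality parameter

The next two propositions adapt known arguments. The first is a form of the arc fixing of Tardos (1985). The second is the phase argument of Goldberg and Tarjan (1989), see also Gauthier et al. (2015).

**Proposition 1** *A sequence of non-optimal feasible solutions in which $\varepsilon$ drops by a factor greater than $n$ from each term to the next has at most $m$ terms.*

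**Proof.** Fix an optimal solution $\mathbf x^*$ and optimal potentials. Given a non-optimal $\mathbf x$, let $e$ be its residual arc of smallest reduced cost. Then $\bar d_e<0$ and $\varepsilon(\mathbf x)\le|\bar d_e|$.

Since $e$ is not residual at $\mathbf x^*$, a conformal decomposition of $\mathbf x^*-\mathbf x$ contains a cycle through $e$. Its reverse is residual at $\mathbf x^*$, so all its reduced costs are non-positive. Hence $\varepsilon(\mathbf x)\ge|\bar d_e|/n$. Thus $\varepsilon(\mathbf x)$ lies in one of $m$ fixed intervals $[|\bar d_e|/n,|\bar d_e|]$, and each interval accommodates at most one term. □

Call a sequence of consecutive iterations *monotone* if two conditions hold.

* All weights lie in $\{0\}\cup[1,M]$. The arcs of weight zero are the two copies of each arc in a forest of free arcs, and this forest never gains an arc.
* A residual arc that survives a cancellation does not lose weight, unless its reverse lies on the canceled cycle.

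**Proposition 2** *Within a monotone sequence, $\lambda^{k+1}\le\lambda^k$ and $\lambda^{k+m}\le(1-\frac1{nM})\lambda^k$.*

**Proof.** Fix the potentials (1) of iteration $k$. Arcs of weight zero have reduced cost zero. Say that a cycle is of Type 1 if each of its arcs has negative reduced cost or weight zero. The reverses of these arcs have non-negative reduced cost, so canceling such a cycle preserves $\bar d_e\ge-\lambda^k\omega_e$. The cycle of iteration $k$ is of Type 1, which proves the first claim.

Each Type 1 cancellation decreases the number of arcs that have a residual copy of negative reduced cost or of weight zero. Hence one of the first $m+1$ selected cycles is not of Type 1. The first such cycle satisfies $-d(W)\le\lambda^k(\omega(W)-1)$, with $\omega(W)\le nM$. □

## 3 A recursive network

The network has levels $0,\dots,L$, each built around a ring of costly arcs called cells. Emptying part of one ring fills the cells of the ring below, one at a time. The filled cells then form a cycle of larger ratio and are emptied together, much as a voltage multiplier charges capacitors in parallel and discharges them in series. Each ring triggers the one below twice.

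### 3.1 Construction

Fix $\delta\in(0,1]$ and integers $p\ge12/\delta$ and $q\ge1$. Put $\gamma=1+1/p$, so that $\gamma^6\le2$.

A *link* is a directed path whose interior nodes meet no other arc. It carries a single amount of flow between zero (*empty*) and its capacity (*full*). In either extreme case it is *at a bound*. A cycle that enters a link traverses all of it. The numbers of arcs in the links are chosen later.

Level $j$ has two hubs $a_j,b_j$ and ring nodes $X_{j,r},Y_{j,r}$, with $r$ taken modulo $4q$. The four nodes $Z_{j,s}=Y_{j,sq}$, with $s$ modulo 4, are its *ports*. For $j\ge1$ there is one more node $a'_j$. The links of level $j$ are as follows.

| Name | Links | Capacity |
|---|---|---|
| cells | $X_{j,r}\to Y_{j,r}$ | $U_j$ |
| gaps | $X_{j,r}\to Y_{j,r+1}$ | $U_j$ |
| leads | $b_j\to Z_{j,0}$, $Z_{j,1}\to a_j$, $Z_{j,2}\to b_j$, $Z_{j,3}\to a_j$ | $U_j$ |
| connectors ($j<L$) | $a'_{j+1}\to X_{j,r}$, $Y_{j,r}\to b_{j+1}$ | $U_j$ |
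| entrance ($j\ge1$) | $a_j\to a'_j$ | $4qU_{j-1}$ |

Level $j$ also contains a *bypass* $B_j$. This is an acyclic network with integer capacities that meets the rest only at $a_j$ and $b_j$. Filling all its arcs must give a flow from $a_j$ to $b_j$, of some value $V_j>0$. By acyclicity, $B_j$ is empty when its flow value is 0 and full when it is $V_j$. We set

$$U_0=V_0,\qquad U_j=V_j+4qU_{j-1}.$$

The cells and gaps form the *ring*. For $s=1,\dots,4$, *section* $s$ consists of those with $(s-1)q\le r<sq$. A cell is a single arc, whose cost in section $s$ of level $j$ is

$$c_{j,s}=\gamma^{-4j-s}.$$

All other arcs have cost zero. Reversed cells are thus the only residual arcs of negative cost.

Initially the cells of level $L$ are full and everything else is empty. This flow defines the supplies and demands. In each application, the data can be scaled to integers whose length is polynomial in $m$.

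### 3.2 Intended solution process

Traversing section $s$ *forward* means going from $Z_{j,s-1}$ to $Z_{j,s}$ through $q$ *pairs*, each made of a reversed cell $r$ followed by gap $r$. Let $S_{j,s}$ be this path, extended by the lead at each end. It has cost $-qc_{j,s}$. It runs from $b_j$ to $a_j$ if $s$ is odd, and from $a_j$ to $b_j$ if $s$ is even.

Let $D_j$ consist of $B_j$, the entrance of level $j$, and all lower levels. A *route* is a residual path in $D_j$ that closes $S_{j,s}$ into a cycle.

**Procedure 1 (Discharge level $j$)** *Assume that the cells of level $j$ are full, and that its gaps, its leads and $D_j$ are empty. For $s=1,2,3,4$, perform stage $(j,s)$, which sends $U_j$ units along $S_{j,s}$ through the following prescribed routes.*

1. *Bypass steps. Use any routes inside $B_j$, until $B_j$ is full ($s$ odd) or empty ($s$ even).*
2. *Charging steps, if $j\ge1$ and $s$ is odd. Use the $4q$ routes $a_j,a'_j,X_{j-1,r},Y_{j-1,r},b_j$, in any order.*
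3. *Draining steps, if $j\ge1$ and $s$ is even. Use the $4q$ routes $b_j,Y_{j-1,r+1},X_{j-1,r},a'_j,a_j$, in any order.*

*If $j\ge1$, discharge level $j-1$ after each odd stage.*

Every step is a maximal cancellation. Indeed, the residual capacity of $S_{j,s}$ equals the amount still to be sent through the prescribed routes, and a charging or draining step moves exactly $U_{j-1}$ units.

An odd stage leaves level $j-1$ in the state required for its discharge. By induction, a discharge ends with empty cells, full gaps, and empty leads and $D_j$. The draining routes are therefore available in the next even stage, after which $D_j$ is empty again.

Discharging level $L$ discharges level 0 exactly $2^L$ times. It takes at least $2^L$ steps and ends at cost zero, which is optimal.

Consider a step of stage $(j,s)$, and write $S=S_{j,s}$ and $c=c_{j,s}$. The following facts are immediate from the procedure.

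* **(S1)** For each $i>j$, the bypass and entrance of level $i$ and the connectors of level $i-1$ are full.
* **(S2)** Outside $S$, $B_j$ and the entrance of level $j$, every link is at a bound. If a cell outside $S$ is full, the gap with the same index is empty.
* **(S3)** A full cell outside $S$ on a level $i\ge j$ costs at most $c/\gamma$. The network $D_j$ contains full cells only during charging steps. These lie on level $j-1$, whose cells cost at most $\gamma^6c$.

### 3.3 Outcome of the pricing problem

Fix real numbers $\tau\ge p$, $\tau'>0$, $\tau_c\ge\tau$ and $K\ge1$ with $q\ge6Kp$. Put $h=\tau+1$.

**Definition 1** *The weights at a step of Procedure 1 are* admissible *if the following hold.*

* **(A1)** *At a bound, a cell weighs 1, an empty gap $\tau$, a full gap $\tau'$, and a connector or lead $\tau_c$. When the entrance of level $j$ is at a bound, it weighs at least as much as any route inside $B_j$.*
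* **(A2)** *In the direction of $S$, each of its gaps weighs at most $\tau$ and each of its pairs at most $h$.*
* **(A3)** *Any prescribed route and the two leads of $S$ together weigh at most $Kh$. This route and $S$ together have positive weight.*
* **(A4)** *At a charging step, the pairs of $S$ have total weight at most $(1-\delta)qh$.*
* **(A5)** *Either $\tau'=\tau$, or $q\ge6Kh$ and all pairs of $S$ have the same weight.*

**Proposition 3** *If the weights are admissible, every cycle of maximum ratio consists of $S$ and a prescribed route.*

**Proof.** Take any prescribed route $R$, and let $\lambda$ be the ratio of the cycle $S+R$. Define the *slack* $\sigma=d+\lambda\omega$, so that $\sigma(S+R)=0$. We show that every negative cycle not of the stated form has positive slack, and hence a smaller ratio.

*Step 1: size of the ratio.* Put $\Lambda=\lambda h/c$. At a charging step, $d(R)\le\gamma^6c\le2c$, so (A3) and (A4) give

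$$\Lambda\ge\frac{q-2}{(1-\delta)q+K}\ge\frac{1-1/p}{1-\delta+1/p}.$$

Since $\frac{\tau-1}{\tau+1}\ge1-\frac2p$ and $\gamma^{-6}\ge1-\frac6p$, we obtain

$$\Lambda\,\frac{\tau-1}{\tau+1}\,\gamma^{-6}\ge\frac{1-9/p}{1-\delta+1/p}>1,\qquad\text{that is,}\qquad\lambda(\tau-1)>\gamma^6c.\tag{3}$$

In particular $\Lambda>1$. At any other step, $d(R)=0$, and (A2) and (A3) give $\Lambda\ge q/(q+K)$. In all cases,

$$\Lambda\ge\frac q{q+K}>\frac1\gamma.\tag{4}$$

*Step 2: cells outside $S$.* On a cycle or route, a reversed cell is followed either by the gap with the same index or by a reversed connector. Call this link its *successor*.

For a cell outside $S$, the successor weighs at least $\tau$, by (S2) and (A1). The cell and its successor then have slack at least $\lambda h$ minus the cost of the cell. This is positive by (S3), (3) and (4). Every link other than a reversed cell has non-negative slack. Therefore a negative cycle containing no reversed cell of $S$ has positive slack.

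*Step 3: shape of the remaining cycles.* Let $W$ contain a reversed cell of $S$, and let $i\ge j$ be the highest level whose ring meets $W$.

We claim that $W$ uses no connector of level $i$. There are none if $i=L$. Otherwise, by (S1), the only exit from $a'_{i+1}$ goes to $a_{i+1}$, and every exit from $a_{i+1}$ goes to ring $i+1$. Likewise, $b_{i+1}$ can be entered only from ring $i+1$. So $W$ avoids $a'_{i+1}$ and $b_{i+1}$, which proves the claim.

Hence $W$ can enter and leave ring $i$ only at ports. As each port has a single lead, $W$ meets this ring in whole sections. There are two possibilities.

* $W$ contains a whole section $\Sigma$, on a level at least $j$, other than the section of $S$.
* We have $i=j$ and $W$ contains no other section. It then contains $S$ and no further lead of level $j$, so $W=S+R'$ for some route $R'$.

*Step 4: cycles containing another section.* Let $h_r\le h$ be the weights of the pairs of $S$, and define

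$$\Delta=\sum_r\max\{0,\,c-\lambda h_r\},\qquad E=\sum_r(c-\lambda h_r).$$

By (A1) and (A2), reversed cell $r$ of $S$ and its successor have slack at least $\lambda h_r-c$. Together with Step 2, this gives $\sigma(W)\ge\sigma(\Sigma)-\Delta$.

The equality $\sigma(S+R)=0$ and (A3) give $0\le E\le2c+K\Lambda c$. Moreover,

$$\Delta\le qc,\qquad\Delta\le E+qc\max\{0,\Lambda-1\}.$$

Suppose that $\Sigma$ is traversed forward, or that $\tau'=\tau$. Then $\sigma(\Sigma)\ge qc(\Lambda-1/\gamma)$. If $\Lambda\ge2$, this exceeds $qc\ge\Delta$. If $\Lambda<2$, then (4) gives $\min\{\Lambda,1\}\ge1-K/q$, and

$$\sigma(W)\ge qc\Big(\min\{\Lambda,1\}-\frac1\gamma\Big)-E\ge c\Big(\frac q{p+1}-3K-2\Big)>0.$$

The last inequality holds because $q/(p+1)\ge72K/13>5K$.

Now suppose that $\Sigma$ is traversed backward and $\tau'\ne\tau$. By (A5), all $h_r$ are equal, so $\Delta=E$. The cells of $\Sigma$ alone give

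$$\sigma(\Sigma)\ge\lambda q\ge6K\Lambda c>2c+K\Lambda c\ge\Delta.$$

*Step 5: cycles $S+R'$.* Let $R'$ be a route that is not prescribed. We must show that $\sigma(R')>\sigma(R)$.

At a bypass step, $D_j$ has no full cell and the entrance is at a bound. The route $R'$ contains the entrance and two connectors. By (A1) it is heavier than $R$, and it is no cheaper.

At a charging step, $R'$ starts with the entrance and a connector to a node $X_{j-1,r}$, and ends with a connector. From $X_{j-1,r}$ it continues either with gap $r$, or with cell $r$ and then a lead, since all gaps of this ring are empty. None of these links is the successor of a reversed cell. Writing $\omega_0$ for the weight of the entrance, Step 2 and (3) give

$$\sigma(R')\ge\lambda(\omega_0+2\tau_c+\tau)>\lambda(\omega_0+2\tau_c+1)+\gamma^6c\ge\sigma(R).$$

At a draining step, $D_j$ has no full cell. Thus $R'$ starts with a reversed connector and ends with a reversed gap, a reversed connector and the reversed entrance. These links alone weigh as much as $R$. As $R'$ is not prescribed, it also contains another gap or a lead, of positive weight. □

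Consequently, any run whose weights are admissible at each step of Procedure 1 follows that procedure, and takes at least $2^L$ iterations.

## 4 Expansion schemes

### 4.1 Partial contraction

We let a scheme delay the contraction of newly freed arcs, and also refrain from contracting when few arcs are available.

**Definition 2** *An arc is* $T$-old *at iteration $k$ if it is free in each of $\mathbf x^{k-T+1},\dots,\mathbf x^k$. A scheme is* $(\delta,T)$-contracting *if, whenever the $T$-old arcs form a forest with at least $T$ arcs, $|P^k|$ is at least $\delta$ times their number.*

For $T=1$, this only asks that $|P^k|\ge\delta|F^k|$ at basic solutions.

**Theorem 1** *For every $\delta\in(0,1]$ and all integers $T,L\ge1$, there is a network with $O(L(\delta^{-2}+T/\delta))$ nodes and arcs, and an initial solution, from which every $(\delta,T)$-contracting scheme takes at least $2^L$ iterations. Every solution visited is basic and has $O(\delta^{-2}+T/\delta)$ free arcs.*

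**Proof.** Apply Section 3 with $\delta/2$ in place of $\delta$, and with

$$p=\lceil24/\delta\rceil,\qquad K=6,\qquad q=\max\{36p,T\}.$$

Give $p$ arcs to each gap, lead, connector and entrance. Let $B_j$ consist of $T$ disjoint two-arc paths of capacity $U_{j-1}$, where $U_{-1}=1$. Each level has $O(pq)$ nodes and arcs.

During a stage, only $S$ and the entrance can be free. Together they form a path with $qh+3p$ arcs, where $h=p+1$. This proves the last assertion of the theorem, once the run is shown to follow Procedure 1.

For every choice of hidden arcs, (A1), (A2), (A3) and (A5) hold with $\tau=\tau'=\tau_c=p$. A charging step is preceded by $T$ bypass steps, so all arcs of $S$ are then $T$-old. There are more than $qh\ge T$ of them, and the scheme hides at least $\delta qh$ arcs. At most $3p\le\delta qh/2$ of these lie outside the pairs of $S$. This is (A4) for $\delta/2$, and Proposition 3 applies at every step. □

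**Corollary 1** *There is an absolute constant $h_0$ for which the following hold in the worst case.*

1. *The scheme $P^k=F^k$ takes $2^{\Omega(m)}$ iterations, even on runs with $|F^k|\le h_0$ throughout.*
2. *Every scheme that hides at least $\min\{h_0,|F^k|\}$ arcs at basic solutions takes $2^{\Omega(m)}$ iterations.*
3. *Every scheme that leaves at most $T\ge1$ free arcs visible takes $2^{\Omega(m/T)}$ iterations.*
4. *CE with the update $P^{k+1}=F^{k+1}\cap F^k$, but without the counter that forces $P=\emptyset$, takes $2^{\Omega(m)}$ iterations.*

**Proof.** For the first two claims, take $\delta=T=1$ and let $h_0$ bound the number of free arcs in Theorem 1. Both schemes then hide all free arcs at every step. The schemes of the last two claims are $(\frac12,2T)$-contracting and $(1,2)$-contracting, respectively. □

In particular, no polynomial scheme can keep the contracted network below $\alpha n$ nodes, for a fixed $\alpha<1$, whenever the free arcs allow it, and contract fully otherwise.

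### 4.2 Periodic contraction

A *renewal* takes for $P^k$ a maximal forest in $F^k$. Iteration 0 is a renewal. At every iteration that is not a renewal, we use the minimal expansion $P^k=P^{k-1}\cap F^k$. CE decides when to renew by measuring its progress. Here we ask when a clock can make that decision.

**Theorem 2** *The following hold for the contraction algorithm with renewals and minimal expansion.*

1. *If renewals are at least $10m\lceil n\ln n\rceil$ iterations apart, it stops after $O(m^2n\log n)$ iterations.*
2. *For all integers $T,L\ge1$, there is a network with $\Theta(L\sqrt T)$ nodes and arcs, and an initial solution, from which it takes at least $2^L$ iterations whenever renewals are at most $T$ iterations apart.*

Take $L=\Theta(n/\sqrt T)$ and add isolated nodes if needed. On networks with $m=O(n)$, every period $T=o(n^2/\log^2n)$ is then superpolynomial, whereas a sufficiently large multiple of $n^2\log n$ is strongly polynomial.

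**Proof.** For the first claim, consider a window of $10m\lceil n\ln n\rceil$ iterations. It splits into at most two monotone sequences with $M=1$. By Proposition 2, the longer one multiplies $\lambda$ by at most $n^{-4}$, and the other does not increase it.

The potentials (1) show that $\varepsilon(\mathbf x^{k+1})\le\lambda^k$. By (2), a renewal therefore multiplies $\lambda$ by at most $n$. Applying (2) at both ends of the window, we see that $\varepsilon$ drops by a factor of at least $n^2$. Proposition 1 completes the argument.

For the second claim, we use a bypass that shortest augmenting paths fill slowly, following an idea of Zadeh (1972). Let $g$ be the smallest odd integer with $g^2\ge T$. Capacities in $B_j$ are measured in units of $U_{j-1}$, with $U_{-1}=1$. The bypass consists of:

* two spines $a_j=\alpha_0\to\alpha_1\to\dots\to\alpha_{3g-3}$ and $\beta_{3g-3}\to\dots\to\beta_0=b_j$;
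* two nodes $y_0,y_1$, joined by $g$ two-arc paths of unit capacity from $y_0$ to $y_1$;
* for $i=0,\dots,g-1$, two *branches* $\alpha_{3i}\to y_i$ and $y_{i+1}\to\beta_{3i}$ of capacity $g$, where the indices of $y$ are taken modulo 2.

The capacity of a spine arc is the total capacity of the branches that it serves. The network is acyclic and has fewer than $7g$ nodes. Since $g$ is odd, filling all its arcs is a flow of value $g^2$.

Suppose the branches of index less than $i$ are full. A residual path from $a_j$ to $b_j$ that uses a branch of index greater than $i$ has at least $6i+5$ arcs. The shortest paths have $6i+4$ arcs. They use both branches of index $i$ and one middle path, forward if $i$ is even and backward if $i$ is odd. By induction on $i$, shortest augmenting paths fill $B_j$ in exactly $g^2$ unit steps.

Now take $\delta=\frac12$, $p=24$, $K=g+5$ and $q=6Kp$. Give $p$ arcs to each gap, lead and connector, and $7g$ arcs to each entrance. Every level has $\Theta(g)$ nodes and arcs. Conditions (A1), (A2), (A3) and (A5) hold with $\tau=\tau'=\tau_c=p$.

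To verify (A4), let $k_0$ be the first iteration of an odd stage with $j\ge1$. No arc is free at that point. Hence $P=\emptyset$ until the next renewal $k_1$, where $k_0<k_1\le k_0+g^2$. Before $k_1$, the ratio rule selects shortest routes in $B_j$, so no charging step occurs.

At $k_1$, all arcs of $S$ are free, and its interior nodes meet no other free arc. A maximal forest therefore omits at most one arc of $S$. The same holds at any later renewal in this stage, and the hidden arcs of $S$ remain free until the stage ends. At every charging step, the pairs of $S$ thus have total weight at most 1. □

**Remark.** The proof of Proposition 13 in Gauthier et al. (2017) treats the hidden sets within a phase as nested, and bounds the phase by $n+m$ cancellations. With nested hidden sets, this count does not hold.

To see this, take the last network with $L=1$, and replace $B_1$ by one two-arc path. The first iteration has a ratio $\lambda^0<c_{1,1}/h$ and ends phase 0. Phase 1 hides $S_{1,1}$, performs the $4q<n$ charging steps, and then performs the $g^2$ steps of stage $(0,1)$ with $P=\emptyset$. By (3) and (4), all these steps have ratio greater than $\lambda^0$, so none of them ends the phase. The phase therefore contains $\Omega(m^2)$ cancellations.

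Strong polynomiality is not affected. A phase starts with a ratio at most $n$ times the one that ended the previous phase, so Proposition 2 bounds it by $O(mn\log n)$ cancellations.

### 4.3 A single hidden arc

**Theorem 3** *Every scheme with $|P^k|\le1$ for all $k$ stops after $O(m^3n^2\log n)$ iterations.*

**Proof.** Each canceled cycle $W$ has ratio at least $\varepsilon=\varepsilon(\mathbf x^k)$ and weight at least $|W|-1$. For potentials with $\bar d\ge-\varepsilon$, this gives $\sum_{e\in W}(\bar d_e+\varepsilon)\le\varepsilon$. Hence $\bar d\le0$ on $W$, and $\varepsilon$ never increases.

Scale the costs so that $\varepsilon=1$ at some iteration, and fix potentials with $\bar d\ge-1$. Put $\xi_e=\bar d_e+1$ and $\zeta=1/(4n)$. We show that $\varepsilon\ge1-\zeta/n$ can hold for only $O(m^2)$ further iterations. Proposition 1 then gives the theorem.

During these iterations, every canceled cycle satisfies $\xi(W)\le1+\zeta$. By induction, $\xi\ge0$ on all residual arcs and $\bar d\le\zeta$ on every canceled cycle. Call a residual arc *steep* if $\bar d_e<-\zeta$. No steep arc is ever created, so at most $m$ iterations saturate one.

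Suppose that more than $2m$ consecutive iterations saturate no steep arc. Then some residual arc $e$ is saturated twice among them. Let $W_1$ be the cycle that saturates it first, and $W_2$ the next cycle containing its reverse $e'$.

Both $\xi_e$ and $\xi_{e'}$ are at least $1-\zeta$. The paths $W_1-e$ and $W_2-e'$ therefore each have $\xi$-value at most $2\zeta$. All their arcs are steep, and so they are residual when $W_2$ is selected. Together they form a closed walk, which splits into cycles of $\xi$-value at most $4\zeta$.

The cycle $W_2$ contains a hidden arc, for otherwise $\xi(W_2)\le\zeta<\xi_{e'}$. This arc is not $e'$, whose underlying arc is at a bound. Some cycle $C$ of the decomposition thus contains the hidden arc. Its ratio is

$$1+\frac{1-\xi(C)}{|C|-1}\ge1+\frac{1-4\zeta}n\ge1+2\zeta.$$

The ratio of $W_2$ is at most $1+\zeta$, because $\xi(W_2)\ge1-\zeta$. This contradicts the choice of $W_2$. □

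With unfavorable ties and nonbasic solutions, two hidden arcs already suffice for the zigzag example of Edmonds and Karp (1972). Take arcs $sa,sb,at,bt$ of capacity $U$ and flow 1, an empty arc $ab$ of capacity 1, and an arc $ts$ of capacity $2U$ and flow 2. The arc $ts$ costs $-1$ and the others cost 0. Hide $\{sa,bt\}$ and $\{sb,at\}$ alternately. All negative cycles then weigh 2, and the algorithm may cross $ab$ back and forth $\Omega(U)$ times.

## 5 Alternative normalizations

One might hope to discount free arcs without hiding them, or to make the discount gradual. We now classify such rules.

A *profile* is a bounded function $w:[0,1)\to[0,\infty)$ with $w(0)>0$ that is right-continuous on $(0,1)$. A copy of arc $(i,j)$ with residual capacity $\rho$ has *position* $\theta=1-\rho/(u_{ij}-\ell_{ij})$ and receives the weight $w(\theta)$. Position 0 means that the arc is about to leave a bound. A constant profile gives MMCC. The profile that vanishes on $(0,1)$ gives the weights of full contraction at basic solutions.

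**Theorem 4** *Let $w$ be a profile and $M=\sup w/w(0)$. If $w$ is non-decreasing, the algorithm stops after $O(Mm^2n\log(Mn))$ iterations on every instance. Otherwise, it takes $2^{\Omega(m)}$ iterations in the worst case, with an implied constant depending on $w$.*

**Proof.** Scale $w$ so that $w(0)=1$. If $w$ is non-decreasing, the whole run is monotone. By Proposition 2 and (2), $\varepsilon$ drops by a factor greater than $n$ every $O(Mmn\log(Mn))$ iterations. Proposition 1 gives the bound.

Otherwise, right-continuity provides $0\le\theta_1<\theta_2<\theta_3<1$, with $\theta_1$ and $\theta_3$ rational, and $\delta\in(0,\frac12)$ such that

$$w(\theta_1)>0,\qquad w(\theta)\le(1-2\delta)\,w(\theta_1)\quad\text{for }\theta\in[\theta_2,\theta_3].$$

Take $p=\lceil12/\delta\rceil$ and an integer $N$ with $Nw(\theta_1)\ge\max\{p,2M/\delta\}$.

A gap of level $j$ consists of one ordinary arc followed by $N$ special arcs. A special arc has bounds $0$ and $U_j/(\theta_3-\theta_1)$. Besides the flow of the gap, it carries $\theta_1U_j/(\theta_3-\theta_1)$ units, provided by a supply at its tail and a demand at its head. As the gap fills, its position moves from $\theta_1$ to $\theta_3$. Thus

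$$\tau=1+Nw(\theta_1),\qquad\tau'=1+Nw(1-\theta_3).$$

Each lead, connector, entrance and bypass is a path of $\tau_c=\lceil\tau\rceil$ ordinary arcs. Then (A1) holds, and (A3) holds for a constant $K$ depending only on $w$.

Put $q=\lceil6Kh\rceil$. Set $V_j=QU_{j-1}$, with $U_{-1}=1$, where $Q$ is an integer satisfying

$$\frac Q{Q+4q}\ge\frac{\theta_2-\theta_1}{\theta_3-\theta_1}.$$

Each stage starts with a single bypass step, at which every pair of $S$ weighs $h$. At all later steps of the stage, the special arcs of $S$ have positions in $[\theta_2,\theta_3]$. Each pair then weighs at most

$$2M+(1-2\delta)Nw(\theta_1)\le(1-\delta)\tau.$$

This gives (A2) and (A4). All pairs of $S$ have the same weight, which gives (A5). Every level has constant size, so Proposition 3 yields $2^{\Omega(m)}$ iterations. □

For example, give weight 1 to arcs at a bound and a constant weight $\kappa\ge0$ to free arcs. This rule is strongly polynomial exactly when $\kappa\ge1$, so MMCC lies on the boundary. For $\kappa=1-\delta$, every canceled cycle has mean cost within a factor $1-\delta$ of the minimum. Approximate minimum mean cycles can therefore lead to exponential runs, for any fixed relative error.

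Similarly, the truncated profile $\min\{M,1/(1-\theta)\}$ is strongly polynomial. Its symmetric version $\min\{M,1/\min\{\theta,1-\theta\}\}$, taken equal to $M$ at 0, is exponential for $M>2$. The theorem does not cover unbounded weights, such as the inverse residual capacities of Wallacher (1989). That rule is not strongly polynomial (McCormick and Shioura 2000).

## 6 Conclusion

The two safeguards of CE respond to real obstacles. A polynomial scheme must sometimes leave almost all free arcs visible, even when many could be hidden. Under minimal expansion, renewing the contraction on a clock requires a period of order $n^2$ on sparse networks, up to logarithmic factors. In both cases the difficulty is that an arc becomes lighter after flow has started to move on it. Theorem 4 shows that, among profiles, this is the only obstacle.

Three questions remain open. Our constant $h_0$ is large, and we do not know its smallest value. Our networks rely on degeneracy, so a carefully chosen fraction of the free arcs might be safe to hide on non-degenerate instances. Finally, Theorem 2 assumes minimal expansion between renewals. We do not know whether frequent renewals can be made polynomial by choosing the intermediate hidden sets freely.
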